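# The kernel-evaluation cost of approximate full-conformal prediction in an RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For kernel regression with a smooth robust loss and regularization parameter $\lambda$, Razafindrakoto, Celisse and Lacaille (2026a) enclose the full-conformal prediction-region with an excess volume, or thickness, of order $(\lambda n)^{-1}$ or $\lambda^{-3}n^{-2}$. Their constructions use the whole Gram matrix. We determine how much of it is needed. When $\lambda n$ is large and $\varepsilon\le\min(\lambda,(\lambda n)^{-1})$, reaching thickness $\varepsilon$ with high probability costs
$$\min\Big(n^2,\ \frac{\sqrt n}{\lambda^{3/2}\varepsilon}\Big)$$
kernel evaluations, up to a factor $\log^{3/2}n$. The lower bound holds for adaptive randomized procedures, i.i.d. data, and the Laplacian or Gaussian kernel. In particular, no subquadratic procedure reaches thickness $O((\lambda n)^{-3/2})$, whereas for fixed $\lambda$ about $n^{3/2}$ evaluations give thickness $1/n$. If the enclosure must hold almost surely, even thickness $O((\lambda n)^{-1})$ has quadratic cost.

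**Keywords:** RKHS, conformal prediction, thickness, kernel query complexity, lower bound

## 1. State of the art

Full-conformal prediction (Vovk et al., 2005) turns a learning algorithm into a prediction-region with distribution-free coverage. Its definition involves one fit per candidate output. Closed forms and exact homotopies avoid this for kernel ridge regression (Burnaev and Nazarov, 2016) and the Lasso (Lei, 2019). Approximate homotopy and root-finding apply more widely (Ndiaye and Takeuchi, 2019, 2023).

A second approach uses a single fit, together with stability-bounds (Ndiaye, 2022) or influence functions (Martinez et al., 2023). Razafindrakoto, Celisse and Lacaille (2026a), hereafter RCL, measure the result by its *thickness*, the volume by which it exceeds the full-conformal region. In an RKHS they obtain thickness $O((\lambda n)^{-1})$ from stability and $O(\lambda^{-3}n^{-2})$ from influence functions. The first approach extends to multi-task regression (Razafindrakoto et al., 2026b). At the end of their Section 5.1, RCL propose randomized linear algebra to lower the cost of inverting the Hessian. This raises the question of how far randomization can lower the total cost, fit included, while preserving the thickness.

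A standard measure of that cost is the number of kernel evaluations. Cesa-Bianchi et al. (2015) prove lower bounds for approximately minimizing a regularized risk. Fernandez et al. (2019) show that the coefficient vector of kernel ridge regression costs $\Omega(nd_{\rm eff}/\varepsilon)$ evaluations at relative error $\varepsilon$, where $d_{\rm eff}$ is the effective dimension. Nyström sampling matches this up to a logarithm (Musco and Musco, 2017), but its guarantee offers no saving at precision $1/n$. Backurs et al. (2017) give conditional quadratic time bounds at superpolynomially small precision. None of these results determines the cost of a conformal region.

The present work gives matching lower and upper bounds on that cost. They cover both rates of RCL throughout the range $\lambda\ge n^{-1/2}$, where the second rate is the smaller one. For $\lambda\ge n^{-1/3}$, the influence-function rate requires a constant fraction of the Gram matrix. The stability rate requires only a vanishing fraction, provided that the enclosure may fail with probability $n^{-2}$.

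Section 2 fixes the setting and the cost model. Section 3 builds the distribution behind the lower bounds. Section 4 describes the matching procedure, and Section 5 draws the consequences for the rates of RCL. All proofs are in the appendices.

## 2. Conformal prediction

Section 2.1 reduces the full-conformal region to two scalar equations. Section 2.2 specifies what an approximation may do and how it is charged.

### 2.1 Full-conformal prediction

Put $N=n+1$. Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d., with real outputs and $Y_N$ unobserved. Let $\mathcal H$ be the RKHS of a kernel $\kappa$, and write $K_i=\kappa(X_i,\cdot)$ and $K_{ij}=\kappa(X_i,X_j)$.

**Definition 1 (Predictor and prediction-region).** Let $\ell:\mathbb R\to\mathbb R$ be a loss-function and $\lambda\in(0,1]$. For $y\in\mathbb R$, let $\hat f_y$ minimize over $\mathcal H$
$$\frac1N\Big[\sum_{j=1}^n\ell(Y_j-h(X_j))+\ell(y-h(X_N))\Big]+\lambda\|h\|^2 .$$
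The full-conformal region at level $\alpha\in(0,1)$ is
$$\widehat C=\Big\{y:\ 1+\#\{j\le n:\ |Y_j-\hat f_y(X_j)|\ge|y-\hat f_y(X_N)|\}>\alpha N\Big\}.$$

Exchangeability gives $\mathbb P[Y_N\in\widehat C]\ge1-\alpha$ (Vovk et al., 2005).

**Assumption 2 (BdK).** For every $x$, $\kappa(x,x)\le1$.

**Assumption 3 (SmL).** The loss is convex and twice differentiable. Its derivative $\psi=\ell'$ satisfies $|\psi|\le\rho$ and $\psi'\le\beta$, and $\psi'$ is $\xi$-Lipschitz.

**Assumption 4 (BdD).** The conditional density of $Y$ given $X$ is bounded by a constant $c_0\ge1$.

These correspond to the conditions under which RCL bound the thickness and coverage of their influence-function region. Their Logcosh, pseudo-Huber and smoothed-pinball losses satisfy (SmL).

*Notation.* Set
$$\mu=2\lambda N,\qquad k=\lceil(1-\alpha)N\rceil,\qquad \psi_j(h)=\psi(Y_j-h(X_j)).$$
We take $n$ large enough that $k\le n$. Sums over $j$ run from $1$ to $n$, and $\mathcal V$ is the Lebesgue measure. Constants $c,C,c_1,C_1,\dots$, and those hidden in $\lesssim$, are positive and depend only on $\ell,\alpha,c_0$.

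We index candidates by their residual $t$ instead of their value $y$. Let $f_t$ minimize $\sum_j\ell(Y_j-h(X_j))-\psi(t)h(X_N)+\frac\mu2\|h\|^2$, so that
$$\mu f_t=\psi(t)K_N+\sum_j\psi_j(f_t)K_j.\tag{1}$$
Let $S_j(t)=|Y_j-f_t(X_j)|$, and let $q(t)$ be the $k$th smallest of these $n$ scores.

**Lemma 5.** *Assume (BdK) and (SmL). Each of $\|f_t-f_{t'}\|$, $|S_j(t)-S_j(t')|$ and $|q(t)-q(t')|$ is at most*
$$\min(\beta|t-t'|,\,2\rho)/\mu.\tag{2}$$
*If $\mu\ge2\beta$, the equations $t_\pm=\pm q(t_\pm)$ have unique solutions, and*
$$\widehat C=[y_-,y_+],\qquad y_\pm=\pm q(t_\pm)+f_{t_\pm}(X_N).\tag{3}$$

Appendix A contains the proof. Lei (2019) gives an interval condition of the same kind for the Lasso.

### 2.2 Approximations and their cost

**Definition 6 (Procedure and cost).** A *procedure* receives $Y_1,\dots,Y_n$ and the parameters of the problem. It accesses the inputs only by requesting entries $K_{ij}$, possibly adaptively and at random, and returns a set $\widetilde C$. Its *cost* $Q$ is the number of distinct entries requested. Its *thickness* is $\mathrm{THK}=\mathcal V(\widetilde C\,\triangle\,\widehat C)$.

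The set $\widetilde C$ is an *$\varepsilon$-enclosure* if $\widehat C\subseteq\widetilde C$ and $\mathrm{THK}\le\varepsilon$. Consider the procedures that return an $\varepsilon$-enclosure with probability at least $1-n^{-2}$ whenever (BdK) and (BdD) hold. We denote by $Q^\star(n,\lambda,\varepsilon)$ the infimum of their worst-case expected costs.

Arithmetic is free in this model, so $Q^\star\le N^2$. The model includes the regions of RCL, refitting methods, and column-sampling approximations of the Gram matrix or Hessian.

## 3. Designing a hard distribution

The construction makes the volume of $\widehat C$ depend on many independent signs, each of which is expensive to discover.

### 3.1 Sensitivity of the prediction-region

**Assumption 7 (CurvL).** The loss has a minimizer, and $\psi'>0$ everywhere.

The three losses named above satisfy this assumption. It implies that the limits $\psi_\pm=\psi(\pm\infty)$ satisfy $\psi_-<0<\psi_+$.

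Fix an integer $G\ge1$. On $\mathbb R^{2G}$, let $\kappa(x,x')$ be either $e^{-\|x-x'\|_1}$ or $e^{-\|x-x'\|_2^2}$. Put $x_0=0$. For $g\le G$ and $s\in\{-,+\}$, place the points $x_{g,s}$ on distinct coordinate axes so that
$$\kappa(x_0,x_{g,s})=\zeta:=\sqrt{\lambda/2}.$$
The kernel between two distinct points $x_{g,s}$ then equals $\zeta^2$.

**Definition 8 (Hard distribution).** Let $\pi=(1-\alpha)/100$, $y_0=\zeta\psi_+(1-2\pi)n/\mu$ and $M>0$. Independently draw a uniform *group* $g\le G$, a uniform *sign* $s$, a uniform $U\in[0,1]$, and a *type*. Define $(X,Y)$ as follows.

| Type | Probability | $X$ | $Y$ |
|---|---|---|---|
| I | $1-2\pi$ | $x_0$ | $2M+U$ |
| II | $\pi$ | $x_{g,+}$ | $y_0+U$ |
| III | $\pi$ | $x_{g,s}$ | $M+U$ |

Write $b=\pi n/G$ for the mean number of training points of type II, or of type III, in a group.

Both (BdK) and (BdD) hold. Hidden groups also underlie the lower bounds of Cesa-Bianchi et al. (2015) and Fernandez et al. (2019). Here they are coupled so that the signs all move one scalar in the same direction.

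A type III point with sign $+$ raises the prediction at the type II points of its group. These respond by lowering the prediction at $x_0$. The type I points hardly resist this change, because their residuals lie where the loss is almost affine.

**Proposition 9.** *Assume (SmL), (CurvL), $\mu\ge2\beta$ and $400\le b\le\mu$. Take $M$ sufficiently large, depending on $\ell,n,\lambda,G,\alpha$. There are an event $\mathcal A$ of probability at least $0.9$ and a set $\mathcal I$ of type III training indices, both determined by the types and groups, with the following properties on $\mathcal A$.*

1. *$|\mathcal I|\ge\pi n/4$.*
2. *Whatever the other signs, changing the sign of any $j\in\mathcal I$ from $-$ to $+$ increases $\mathcal V(\widehat C)$ by at least*
$$\Delta:=\frac{c_1b}{\sqrt n\,\mu^{3/2}}.$$

Appendix B.1 contains the proof.

### 3.2 Lower bounds on the cost

**Theorem 10.** *Assume (SmL) and (CurvL). There are constants $c,C$ such that the following holds whenever $\lambda n\ge C$ and $0<\varepsilon\le c(\lambda n)^{-1/2}$.*

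1. *For some distribution of Definition 8, every procedure with $\mathbb P[\mathrm{THK}\le\varepsilon]\ge1/2$ satisfies*
$$\mathbb E Q\ge c\min\Big(n^2,\frac{\sqrt n}{\lambda^{3/2}\varepsilon}\Big).$$
2. *For some distribution of Definition 8, every procedure with $\mathbb P[\mathrm{THK}\le\varepsilon]\ge1/2$ and $\widehat C\subseteq\widetilde C$ almost surely satisfies*
$$\mathbb E Q\ge c\min\Big(n^2,\frac{n}{\lambda^{3/2}\varepsilon}\Big).$$

Appendix B.2 contains the proof. The procedure is allowed to know the distribution, and the first statement does not require it to contain $\widehat C$.

Finding a point's group takes about $G$ evaluations. A budget well below $nG$ therefore leaves order $n$ signs unknown, and these make the volume fluctuate by $\sqrt n\,\Delta$. An almost-sure enclosure must accommodate their extreme configuration, at distance of order $n\Delta$. This explains the factor $\sqrt n$ between the two statements.

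## 4. Designing an approximation from few kernel evaluations

Section 4.1 estimates the gradient of the risk, Section 4.2 approximates $f_t$, and Section 4.3 recovers the endpoints in (3).

Fix a precision $0<\eta\le\min(\lambda,1/\mu)$, and define
$$L=\log N,\qquad \sigma=\eta\sqrt\mu,\qquad p=\frac{\sqrt L}{\eta\mu^{3/2}},\qquad d=\lceil pN\rceil .$$
If $p\ge1$, or if $n$ is below a suitable constant, the procedure reads the whole matrix and returns $\widehat C$. The constructions below concern the remaining case. A *$p$-sample* contains each index independently with probability $p$.

### 4.1 Approximating the gradient

Draw a $p$-sample $\Lambda\subseteq\{1,\dots,N\}$ and read its rows. Let $\Pi$ be the orthogonal projection onto the span of $(K_i)_{i\in\Lambda}$, and put
$$R_{il}=\langle(I-\Pi)K_i,(I-\Pi)K_l\rangle .$$
The Nyström matrix $K-R$ is now known, so each entry of $R$ costs one evaluation. Appendix C.1 recalls why, with probability at least $1-N^{-6}$,
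$$\|R\|_{\rm op}\le100L/p\tag{4}$$
(see Alaoui and Mahoney, 2015; Musco and Musco, 2017).

Let $f=\mu^{-1}\sum_{l\le N}a_lK_l$ have known coefficients. Call $l$ *heavy* if $|a_l|>2\rho$, and read all heavy rows. For $j\le n$, with $J$ uniform on $\{1,\dots,N\}$, the variable
$$Z=Y_j-\frac1\mu\Big[\sum_{l\le N}(K-R)_{jl}a_l+\sum_{l\text{ heavy}}R_{jl}a_l+NR_{jJ}a_J\mathbb 1\{J\text{ not heavy}\}\Big]\tag{5}$$
has mean $r_j=Y_j-f(X_j)$ and costs one further evaluation. The low-rank part acts as a control variate, as in Meyer et al. (2021).

Applying $\psi$ to an average of such variables creates a bias. We remove it with the randomized multilevel estimator of Blanchet and Glynn (2015).

**Definition 11 (Gradient estimator).** Draw a level $m\ge1$ with probability $\varpi_m\propto2^{-3m/2}$, and then $2^md$ independent copies of (5). Let $\bar Z,\bar Z',\bar Z''$ be the averages of all copies, of the first half and of the second half. Let $\bar Z_0$ average $d$ further copies. Set
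$$\hat\psi_j=\psi(\bar Z_0)+\frac1{\varpi_m}\Big[\psi(\bar Z)-\frac{\psi(\bar Z')+\psi(\bar Z'')}2\Big].$$
The draws are independent across $j$.

**Lemma 12.** *Assume (BdK), (SmL) and (4). Given the data, $\Lambda$ and $f$, the estimator $\hat\psi_j$ has expected cost $O(d)$, and*
$$\mathbb E(\bar Z_0-r_j)^2\lesssim\sigma^2,\qquad \mathbb E\hat\psi_j=\psi_j(f),\qquad \operatorname{Var}\hat\psi_j\lesssim\sigma^2\psi'(r_j)^2+\sigma^4 .$$

Appendix C.2 contains the proof. The factor $\psi'(r_j)^2$ matters for the dependence on $\lambda$. It makes the noise small at the points that contribute little curvature to the risk.

### 4.2 Assessing the approximate predictor

**Definition 13 (Approximate predictor).** Fix $t$. One *round* starts from $f$ and draws the estimators $\hat\psi_j$. It independently draws a $p$-sample $T\subseteq\{1,\dots,n\}$, reads its rows, and returns the minimizer $f^+$ of
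$$F(h)=\frac\mu2\|h\|^2-\psi(t)h(X_N)-\sum_j\hat\psi_jh(X_j)+\frac1p\sum_{j\in T}\Big[\ell(Y_j-h(X_j))+\psi_j(f)h(X_j)\Big].$$
Starting from $f^{(0)}=0$, run $21$ rounds with fresh randomness, and set $\tilde f_t=f^{(21)}$.

This is a subsampled risk with a corrected gradient, as in Shamir et al. (2014) and Jordan et al. (2019). Here the correction is itself estimated. The number of rounds has not been optimized.

**Proposition 14.** *Assume (BdK) and (SmL). Fix the data, $t$, and a set $\Lambda$ satisfying (4). Computing the coefficients of $\tilde f_t$ and reading its heavy rows has expected cost $O(pN^2)$. For every $i\le N$,*
$$\mathbb P\big[|\tilde f_t(X_i)-f_t(X_i)|\le C_1\eta\big]\ge0.9 .$$

Appendix C.3 contains the proof. Its first step gives precision $\eta/\sqrt\lambda$ in the RKHS norm, which would lead to a cost proportional to $\lambda^{-2}$. A pointwise analysis of the last two rounds gives the optimal power $\lambda^{-3/2}$.

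### 4.3 Quality of the approximate prediction-region

Evaluating $\tilde f_t(X_j)$ exactly requires a whole row. We do this only for scores near the quantile, an idea familiar from nested simulation (Broadie et al., 2011).

**Definition 15 (Approximate prediction-region).** Let $C_2,C_3$ be sufficiently large constants. A *call at $t$* consists of four steps.

1. Compute $\lceil C_3L\rceil$ independent copies of $\tilde f_t$, with the same $\Lambda$.
2. For each copy and each $j\le n$, average $d$ draws of (5). Let $\tilde S_j$ be the absolute value of the median of these averages, and let $\tilde q$ be the $k$th smallest $\tilde S_j$.
3. Put $\mathcal J=\{j:|\tilde S_j-\tilde q|\le2C_2\sigma\}$ and $k_0=\#\{j:\tilde S_j<\tilde q-2C_2\sigma\}$.
4. For $i\in\mathcal J\cup\{N\}$, read row $i$ and let $\phi_i(t)$ be the median of the copies evaluated at $X_i$. Let $\hat q(t)$ be the $(k-k_0)$th smallest of the numbers $|Y_j-\phi_j(t)|$, $j\in\mathcal J$.

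Given $\varepsilon$, take $\eta=\varepsilon/(8C_1+8)$. Make a call at $0$, put $t_1=\hat q(0)$, and make calls at $\pm t_1$. Return
$$\widetilde C=[\hat y_--\varepsilon/4,\ \hat y_++\varepsilon/4],\qquad \hat y_\pm=\pm\hat q(\pm t_1)+\phi_N(\pm t_1).$$

**Theorem 16.** *Assume (BdK), (SmL) and $0<\varepsilon\le\min(\lambda,(\lambda n)^{-1})$. For every data set, $\widetilde C$ is an $\varepsilon$-enclosure with probability at least $1-n^{-2}$. If the data are i.i.d. and satisfy (BdD), then*
$$\mathbb E Q\lesssim\min\Big(n^2,\frac{\sqrt n\,\log^{3/2}N}{\lambda^{3/2}\varepsilon}\Big).$$

Appendix C.4 contains the proof. The density assumption is used only for the cost, so coverage of at least $1-\alpha-n^{-2}$ holds for every distribution. Under (BdD), the coverage exceeds that of $\widehat C$ by at most $c_0\varepsilon+n^{-2}$.

Theorems 10 and 16 together give the announced result.

**Corollary 17.** *Assume (SmL), (CurvL), $\lambda n\ge C$ and $0<\varepsilon\le\min(\lambda,(\lambda n)^{-1})$. Then*
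$$\min\Big(n^2,\frac{\sqrt n}{\lambda^{3/2}\varepsilon}\Big)\ \lesssim\ Q^\star(n,\lambda,\varepsilon)\ \lesssim\ \min\Big(n^2,\frac{\sqrt n\,\log^{3/2}N}{\lambda^{3/2}\varepsilon}\Big).$$

## 5. Practical considerations

### 5.1 The cost of the known rates

Let $\lambda=n^{-r}$ with $0\le r\le1/2$. The table gives the optimal number of kernel evaluations, up to logarithmic factors.

| Thickness | Enclosure with high probability | Almost-sure enclosure |
|---|---|---|
| $(\lambda n)^{-1}$, the stability rate | $n^{(3+r)/2}$ | $n^2$ |
| $n^{-1}$ | $n^{\min(2,\,3(1+r)/2)}$ | $n^2$ |
| $\lambda^{-3}n^{-2}$, the influence-function rate | $n^{\min(2,\,(5-3r)/2)}$ | $n^2$ |

The regions of RCL contain $\widehat C$ almost surely. Among procedures with that guarantee and their thickness, their number of kernel evaluations is therefore optimal in order. Randomized linear algebra may accelerate the Hessian inversion, but it cannot make such a procedure subquadratic.

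Allowing a small failure probability makes the stability rate subquadratic throughout this range. The influence-function rate becomes subquadratic exactly when $r>1/3$. At $r=0.33$, the value used in the illustrations of RCL, it still requires a constant fraction of the Gram matrix.

### 5.2 Scope of the results

Only kernel evaluations are counted. The convex subproblems are solved exactly, and no subquadratic bound on arithmetic is claimed.

The lower bounds concern the worst case over distributions, and the dimension may grow with $n$. They do not apply to methods that inspect the coordinates of the inputs.

For $\lambda<n^{-1/2}$, the range $\lambda<\varepsilon\le(\lambda n)^{-1}$ is covered by Theorem 10 but not by Theorem 16. We do not know whether the first lower bound is attained there.

## Appendix A. General case

We repeatedly use the following fact. If $F$ is differentiable and $\mu$-strongly convex, with minimizer $h^*$, then
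$$\|h-h^*\|\le\|\nabla F(h)\|/\mu.\tag{6}$$
Also, (BdK) gives $|h(X_i)|\le\|h\|$, and order statistics are $1$-Lipschitz for the maximum norm.

*Proof of Lemma 5.* By (6), $\|f_t-f_{t'}\|\le|\psi(t)-\psi(t')|/\mu$, which gives (2).

Put $y(t)=t+f_t(X_N)$. Equation (1) is the optimality condition for $\hat f_{y(t)}$, so $\hat f_{y(t)}=f_t$ and the test residual is $t$. Thus $y(t)\in\widehat C$ if and only if fewer than $k$ training scores are strictly below $|t|$. This means $|t|\le q(t)$.

When $\mu\ge2\beta$, the maps $y(t)$ and $t\pm q(t)$ are increasing continuous bijections of $\mathbb R$, by (2). Hence $\{t:|t|\le q(t)\}=[t_-,t_+]$, and (3) follows. ∎

## Appendix B. Concerning the lower bounds

### B.1 Proof of Proposition 9

*The event.* Call a group *regular* if its numbers of type II and type III training points both lie in $[b/2,2b]$. Let $n_{\rm I}$ count the type I training points. Let $\mathcal A$ be the event that

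- the test point has type I;
- $n-n_{\rm I}<k$;
- $|n_{\rm I}-(1-2\pi)n|\le\sqrt{n\mu}$;
- at least half of the groups are regular.

By Chebyshev's inequality, each group is irregular with probability at most $8/b$. By the inequalities of Markov and Chebyshev, the four conditions fail with probabilities at most $2\pi$, $2\pi/(1-\alpha)$, $1/(4\mu)$ and $16/b$. These sum to less than $0.1$.

Let $\mathcal I$ consist of the type III training points in regular groups. On $\mathcal A$, we have $|\mathcal I|\ge(G/2)(b/2)=\pi n/4$. We work on $\mathcal A$ from now on.

*The volume.* Equation (1) gives $\|f_t\|\le\rho/(2\lambda)$, and $|y_0|$ obeys the same bound. If $M>1+\rho/\lambda$, all type I scores exceed all other scores, and all residuals of types I and III exceed $M/2$.

Since $n-n_{\rm I}<k$, it follows that $q(t)=Y^\circ-f_t(x_0)$. Here $Y^\circ$ is a type I output that depends neither on $t$ nor on the signs. Equation (3) gives
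$$\mathcal V(\widehat C)=2Y^\circ-2f_{t_-}(x_0),\qquad t_-\le-M/2.\tag{7}$$

Let $w\in\mathcal H$ solve
$$\mu w=(n_{\rm I}\psi_++\psi_-)\kappa(x_0,\cdot)+\psi_+\sum_{j\text{ of type III}}K_j+\sum_{j\text{ of type II}}\psi_j(w)K_j .\tag{8}$$
This is the optimality condition of a $\mu$-strongly convex function. Comparing it with (1) through (6) yields
$$\|f_{t_-}-w\|\le\frac N\mu\max\big(\psi_+-\psi(M/2),\ \psi(-M/2)-\psi_-\big).\tag{9}$$
Choose $M$ so that the right-hand side is at most $\Delta/4$.

*Curvature in regular groups.* Put $\chi=\sqrt{1-\zeta^2}$, so that $1/2\le\chi^2\le1$. The kernel values show that
$$\kappa(x_0,\cdot)=e_0,\qquad \kappa(x_{g,s},\cdot)=\zeta e_0+\chi e_{g,s}$$
for an orthonormal family $(e_0,e_{g,s})$. Denote the corresponding coordinates by subscripts. For a regular group $g$, equation (8) gives
$$|w_{g,+}|\le\frac{4\rho b}\mu\le4\rho,\qquad |\zeta w_0-y_0|\le\frac{\rho\zeta}\mu\big(\sqrt{n\mu}+1+n\zeta\big)\le\rho .$$
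For every choice of signs, the type II residuals of $w$ in a regular group therefore lie in $[-1-5\rho,1+5\rho]$. Let $\beta_0>0$ be the minimum of $\psi'$ on this interval.

*Changing one sign.* Change a type III sign in a regular group $g$ from $-$ to $+$, and let $u$ be the resulting change of $w$. For a type II index $j$, the mean-value theorem gives
$$\psi_j(w+u)-\psi_j(w)=-\gamma_ju(X_j),$$
where $0\le\gamma_j\le\beta$, and $\gamma_j\ge\beta_0$ in group $g$.

Let $\Gamma_h$ be the sum of the $\gamma_j$ in group $h$, and put $z_h=\zeta u_0+\chi u_{h,+}$. Subtracting the two instances of (8) gives
$$\mu u_0=-\zeta\sum_h\Gamma_hz_h,\qquad \mu u_{h,+}=\chi\big(\psi_+\mathbb 1\{h=g\}-\Gamma_hz_h\big).$$
The second equation implies
$$z_h=\frac{\mu\zeta u_0+\chi^2\psi_+\mathbb 1\{h=g\}}{\mu+\chi^2\Gamma_h}.$$
Substituting into the first,
$$-u_0\Big(\mu+\zeta^2\sum_h\frac{\mu\Gamma_h}{\mu+\chi^2\Gamma_h}\Big)=\frac{\zeta\chi^2\psi_+\Gamma_g}{\mu+\chi^2\Gamma_g}.$$
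We have $\zeta^2\sum_h\Gamma_h\le\beta\mu$ and $\beta_0b/2\le\Gamma_g\le2\beta\mu$. Since $\zeta=\sqrt{\mu/(4N)}$,
$$-u_0\ge\frac{\psi_+\beta_0}{4(1+2\beta)^2}\,\frac{\zeta b}{\mu^2}\ge\Delta,\qquad\text{with } c_1=\frac{\psi_+\beta_0}{12(1+2\beta)^2}.$$
By (7) and (9), the volume increases by at least $2\Delta-4(\Delta/4)=\Delta$. ∎

### B.2 Proof of Theorem 10

Call a type III training index $j$ *exposed* if the procedure requests an entry between $j$ and another point of type II or III in the same group.

**Lemma 18.** *The expected number of exposed indices is at most $\pi n/200+400\,\mathbb EQ/G$.*

*Proof.* Condition on $j$ having type III, and on all randomness except its group and sign. Consider the auxiliary run in which $j$ is placed in a new group of its own. This run does not depend on the true group of $j$. The true run makes the same requests up to and including the one that exposes $j$.

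The first $\lfloor G/200\rfloor$ partners of $j$ in the auxiliary run occupy at most $G/200$ groups. Hence the probability that one of the first $\lfloor G/200\rfloor$ requests involving $j$ exposes it is at most $1/200$. Every other exposed index occurs in more than $G/200$ requests, and there are at most $400Q/G$ such indices. ∎

Suppose that the hypotheses of Proposition 9 hold and that
$$\mathbb EQ\le\pi nG/80000.\tag{10}$$
By Lemma 18 and Markov's inequality, more than $\pi n/8$ indices are exposed with probability at most $0.08$. With probability at least $0.8$, therefore, $\mathcal A$ holds and $\mathcal I$ contains $n'\ge\pi n/8$ unexposed indices. Since $\pi n\ge b\ge400$, we have $n'\ge50$.

Fix all randomness except the type III training signs. Changing unexposed signs changes no answer, so it changes neither the exposed set nor $\widetilde C$. Conditionally on the exposed set and its signs, the other signs are consequently independent and uniform.

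Condition also on the signs outside $\mathcal I$. On the event above, $\widetilde C$ is now fixed. The volume $V=\mathcal V(\widehat C)$ is a function of $n'$ uniform signs, with increments at least $\Delta$.

*First statement.* We use the antichain argument of Erdős (1945). The sign vectors for which $V$ lies in a given half-open interval of length $\Delta$ form an antichain. By Sperner's theorem, an antichain has at most $\binom{n'}{\lfloor n'/2\rfloor}\le2^{n'}/\sqrt{n'}$ elements.

The event $\mathrm{THK}\le\varepsilon$ forces $|V-\mathcal V(\widetilde C)|\le\varepsilon$. Its conditional probability is thus at most $(2\varepsilon/\Delta+1)/\sqrt{n'}$. If $\varepsilon\le\Delta\sqrt{\pi n}/60$, this is below $0.25$, and so $\mathbb P[\mathrm{THK}\le\varepsilon]<1/2$. That condition holds whenever
$$b\ge C'\varepsilon\mu^{3/2}.$$

*Second statement.* There are finitely many sign vectors, each of positive conditional probability. Almost-sure inclusion therefore forces $\widetilde C$ to contain the region obtained when all $n'$ signs are $+$. Hence $\mathrm{THK}$ is at least $\Delta$ times the number of these signs that equal $-$.

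By Chebyshev's inequality, this number is at least $n'/4$ with conditional probability at least $1-4/n'\ge0.9$. Thus $\mathbb P[\mathrm{THK}\le\varepsilon]<1/2$ if $\varepsilon<\Delta\pi n/32$. That condition holds whenever
$$b\ge C'\varepsilon\mu^{3/2}/\sqrt n .$$

*Choice of $G$.* In each case, let $b^*$ be the maximum of $400$ and the displayed threshold. For suitable $c$ and $C$, the hypotheses of the theorem give $\mu\ge2\beta$ and $b^*\le\pi\mu/4\le\pi n$.

Take $G=\lfloor\pi n/b^*\rfloor$. Then $b^*\le b\le2b^*\le\mu$, so Proposition 9 applies. A procedure as in the theorem must violate (10). Hence $\mathbb EQ\gtrsim n^2/b^*$, which is the claimed bound in both cases. ∎

## Appendix C. Concerning the upper bound

### C.1 Preliminary properties

Put $\theta=1/(p\mu)=\sigma/\sqrt L$. From $\eta\le\min(\lambda,1/\mu)$ we get $\sigma^2\le\lambda$ and $\sigma\le\mu^{-1/2}\le p$. From $p<1$ we get $\mu^{-3/2}\le\eta\le\mu/(2N)$. Therefore
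$$\mu\ge N^{2/5},\qquad \mu^{-1}\le\sigma\le\min(p,\sqrt\lambda,N^{-1/5}),\qquad d\lesssim pN.\tag{11}$$

**Lemma 19.** *Consider at most $N$ vectors $z_i\in\mathcal H$ with $\|z_i\|^2\le B$. Let $A=\sum_iz_i\otimes z_i$, and let $\hat A=p^{-1}\sum_{i\in T}z_i\otimes z_i$ for a $p$-sample $T$. For $\nu>0$ and $0<\tau\le1$, with probability at least $1-2Ne^{-\tau^2p\nu/(3B)}$,*
$$-\tau(A+\nu I)\preceq\hat A-A\preceq\tau(A+\nu I).$$

*Proof.* Let $W_i$ be independent centered symmetric matrices of size at most $N$, with $\|W_i\|\le v$ and $\|\sum_i\mathbb EW_i^2\|\le v$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives
$$\mathbb P\Big[\Big\|\sum_iW_i\Big\|\ge\tau\Big]\le2N\exp\Big(-\frac{\tau^2}{2v+2v\tau/3}\Big).$$
Apply it on the span of the $z_i$, with $W_i=(\mathbb 1\{i\in T\}/p-1)\,\tilde z_i\otimes\tilde z_i$ and $\tilde z_i=(A+\nu I)^{-1/2}z_i$. One can take $v=B/(p\nu)$. ∎

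To obtain (4), apply the lemma to $\Lambda$, with $z_i=K_i$, $\tau=1/2$ and $\nu=100L/p$. If $\Pi u=0$, then $\langle u,\hat Au\rangle=0$, so $\langle u,Au\rangle\le\nu\|u\|^2$. Hence $\|R\|_{\rm op}=\|(I-\Pi)A(I-\Pi)\|_{\rm op}\le\nu$.

**Lemma 20.** *Under (BdK), (SmL) and (BdD), for every $s>0$,*
$$\mathbb E\,\#\{j:|S_j(0)-q(0)|\le s\}\le1+8c_0n(s+4\rho/\mu).$$

*Proof.* Fix $j$, and let $f'$ be $f_0$ recomputed with $Y_j$ replaced by $0$. By (6), $\|f'-f_0\|\le2\rho/\mu$.

Rank the scores, breaking ties by index. Unless $j$ has rank $k$, the value $q(0)$ is the $(k-1)$th or $k$th smallest of the other scores. It is then within $2\rho/\mu$ of the corresponding order statistic $q'$ computed from $f'$. The event in the statement implies
$$\big||Y_j-f'(X_j)|-q'\big|\le s+4\rho/\mu .$$
This places $Y_j$ in one of at most four intervals of length $2(s+4\rho/\mu)$, none of which depends on $Y_j$. Apply (BdD) and sum over $j$. Exactly one index has rank $k$, which accounts for the term $1$. ∎

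### C.2 Proof of Lemma 12

The matrix $R$ is positive semidefinite with diagonal at most $1$. Thus $|R_{jl}|\le1$ and $\sum_lR_{jl}^2\le\|R\|_{\rm op}$. It follows that
$$|Z-r_j|\le\frac{4\rho N}\mu,\qquad \operatorname{Var}Z\le\frac{400\rho^2NL}{p\mu^2}\lesssim d\sigma^2 .$$
Let $e$ be the error of an average of $d'\ge d$ copies. Then $\mathbb Ee^2\lesssim\sigma^2d/d'$. Since $N/(\mu d')\le\sigma d/d'$, expanding the fourth moment gives
$$\mathbb Ee^4\le3(\mathbb Ee^2)^2+\Big(\frac{4\rho N}{\mu d'}\Big)^2\mathbb Ee^2\lesssim\sigma^4(d/d')^2 .$$

The bracket in Definition 11 has absolute value at most $\xi(\bar Z'-\bar Z'')^2/8$. The weighted bracket therefore has second moment
$$\lesssim\sigma^4\sum_m\varpi_m^{-1}4^{-m}\lesssim\sigma^4 .$$
Its expectation telescopes to $\psi(r_j)-\mathbb E\psi(\bar Z_0)$, which proves unbiasedness.

With $e=\bar Z_0-r_j$, we have $|\psi(\bar Z_0)-\psi(r_j)|\le\psi'(r_j)|e|+\xi e^2/2$. This completes the variance bound. The expected cost is at most $d(1+\sum_m\varpi_m2^m)\lesssim d$. ∎

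### C.3 Proof of Proposition 14

*Cost.* Put $h_0=\mu^{-1}(\psi(t)K_N+\sum_j\hat\psi_jK_j)$. Up to a constant, $F(h)$ is $\frac\mu2\|h-h_0\|^2$ plus a function of $(h(X_j))_{j\in T}$. Thus $f^+-h_0$ lies in the span of $(K_j)_{j\in T}$, and its coefficients are determined by the rows in $T$.

A training index outside $T$ has coefficient $\hat\psi_j$. By Lemma 12 and Chebyshev's inequality, it is heavy with probability $O(\sigma^2)$. The index $N$ is never heavy. By (11), a round therefore reads $O(pN)$ rows in expectation. Its estimators use $O(nd)$ further entries.

*The error equation.* Define
$$\delta_j(h)=\psi_j(f_t)-\psi_j(h),\qquad \mathcal E(h)=\sum_j\delta_j(h)^2 .$$
For a round starting from $f$, put $v=v_1+v_2$, where
$$v_1=\sum_j(\hat\psi_j-\psi_j(f))K_j,\qquad v_2=\sum_j\Big(\frac{\mathbb 1\{j\in T\}}p-1\Big)\delta_j(f)K_j .$$
Using (1),
$$\nabla F(h)=\mu(h-f_t)+\frac1p\sum_{j\in T}\delta_j(h)K_j-v.\tag{12}$$
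Given $f$, each of $v_1$ and $v_2$ is a sum of independent centered vectors. Hence
$$\mathbb E\|v_1\|^2\lesssim n\sigma^2,\qquad \mathbb E\|v_2\|^2\le\mathbb E\mathcal E(f)/p.\tag{13}$$

*Contraction.* Since $\psi$ is nondecreasing and $\beta$-Lipschitz, $\delta_j(h)\,(h-f_t)(X_j)\ge\delta_j(h)^2/\beta$. Take the scalar product of $\nabla F(f^+)=0$ with $f^+-f_t$. This gives
$$\|f^+-f_t\|\le\frac{\|v\|}\mu,\qquad \frac1p\sum_{j\in T}\delta_j(f^+)^2\le\frac{\beta\|v\|^2}{4\mu}.\tag{14}$$

We pass from $T$ to all indices by a stability argument in the style of Bousquet and Elisseeff (2002). Let $f^{+j}$ be the minimizer obtained with $T\cup\{j\}$ in place of $T$. It is independent of $\mathbb 1\{j\in T\}$, and it equals $f^+$ when $j\in T$. Therefore
$$\mathbb E\sum_j\delta_j(f^{+j})^2=\mathbb E\,\frac1p\sum_{j\in T}\delta_j(f^+)^2 .$$
By (6), $\|f^+-f^{+j}\|\le\theta|\psi_j(f^{+j})-\psi_j(f)|$. Since $\beta\theta\le1$ for large $n$,
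$$|\delta_j(f^+)|\le2|\delta_j(f^{+j})|+\beta\theta|\delta_j(f)| .$$
Squaring, summing, and using (13) and (14),
$$\mathbb E\mathcal E(f^+)\le C\theta\,\mathbb E\mathcal E(f)+C\sigma^2/\lambda .$$

For large $n$, we have $C\theta\le N^{-1/6}$. Also $\mathcal E(0)\le4\rho^2n$ and $\sigma^2/\lambda\ge\mu^{-2}\ge(2N)^{-2}$. Hence $\mathbb E\mathcal E(f^{(m)})\lesssim\sigma^2/\lambda$ for $m\ge18$. In rounds $19$, $20$ and $21$, it follows that
$$\frac{\mathbb E\|v_1\|^2}{\mu^2}\lesssim\frac{\eta^2}\lambda,\qquad \frac{\mathbb E\|v_2\|^2}{\mu^2}\lesssim\frac{\theta\eta^2}\lambda,\qquad \mathbb E\|f^+-f_t\|^2\lesssim\frac{\eta^2}\lambda\le\lambda.\tag{15}$$

*Linearization in rounds 20 and 21.* Put $\gamma_j=\psi'(Y_j-f_t(X_j))$ and $\omega_j=\gamma_j+\lambda$. Define
$$H=\mu I+\sum_j\gamma_jK_j\otimes K_j,\qquad \hat H=\mu I+\frac1p\sum_{j\in T}\gamma_jK_j\otimes K_j .$$
Since $\lambda n\le\mu$, every $u\in\mathcal H$ satisfies
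$$\sum_j\omega_ju(X_j)^2\le\langle u,Hu\rangle.\tag{16}$$

Let $\tau=C\sqrt{\theta L}$, which is at most $1/2$ for large $n$. Call $T$ *good* if $(1-\tau)H\preceq\hat H\preceq(1+\tau)H$ and, for all $u$,
$$\frac1p\sum_{j\in T}u(X_j)^2\le2\sum_ju(X_j)^2+\mu\|u\|^2 .$$
Two applications of Lemma 19 with $\nu=\mu$ show that $T$ is good with probability at least $0.99$. For good $T$, we have $\|\hat H^{-1}-H^{-1}\|_{\rm op}\le2\tau/\mu$.

Taylor's formula gives $|\delta_j(f_t+u)-\gamma_ju(X_j)|\le\xi u(X_j)^2/2$. For good $T$ and any $u$, equations (6) and (12) then give
$$\|f^+-f_t-u\|\le\frac{\|\hat Hu-v\|}\mu+\xi W(u),\qquad W(u):=\frac1\mu\sum_ju(X_j)^2+\|u\|^2.\tag{17}$$

The errors $\hat\psi_j-\psi_j(f)$ are centered, uncorrelated, and jointly independent of $T$. By Lemma 12, (11), and (15) for the preceding round, their second moments are
$$\lesssim\sigma^2\,\mathbb E(\gamma_j+\xi\|f-f_t\|)^2+\sigma^4\lesssim\sigma^2\omega_j .$$
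Put $u_1=\hat H^{-1}v_1$. For good $T$ and any $i\le N$, equation (16) yields
$$\mathbb E[u_1(X_i)^2\mid T]\lesssim\sigma^2\langle\hat H^{-1}K_i,H\hat H^{-1}K_i\rangle\le2\sigma^2/\mu=2\eta^2.\tag{18}$$

*Round 20.* By (15) and (18),
$$\mathbb E[\mathbb 1\{T\text{ good}\}\,W(u_1)]\lesssim\eta^2/\lambda\le\eta .$$
Apply (17) with $u=u_1$, followed by (15) and Markov's inequality. There is an event $\mathcal B$ of probability at least $0.95$, determined by the first $20$ rounds, on which $T$ is good and
$$\|f^{(20)}-f_t\|^2\lesssim\lambda,\qquad \|f^{(20)}-f_t-u_1\|\lesssim\eta\big(1+\sqrt{\theta/\lambda}\big).$$
The first bound gives $\delta_j(f^{(20)})^2\lesssim\omega_j\,(f^{(20)}-f_t)(X_j)^2$ on $\mathcal B$. The second bound and (18) then give
$$\mathbb E[\mathbb 1_{\mathcal B}\,\delta_j(f^{(20)})^2]\lesssim\omega_j\eta^2(1+\theta/\lambda).\tag{19}$$

*Round 21.* The symbols $T,\hat H,v_1,v_2$ now refer to the last round. Conditioning on the first $20$ rounds, and using (19), (16) and (11),
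$$\mathbb E\big[\mathbb 1_{\mathcal B}\,(H^{-1}v_2)(X_i)^2\big]\le\frac1p\sum_j(H^{-1}K_i)(X_j)^2\,\mathbb E[\mathbb 1_{\mathcal B}\,\delta_j(f^{(20)})^2]\lesssim\eta^2\Big(\theta+\frac{\theta^2}\lambda\Big)\lesssim\eta^2 .$$
By (15) and (11),
$$\mathbb E\big[\mathbb 1\{T\text{ good}\}\,\|(\hat H^{-1}-H^{-1})v_2\|^2\big]\lesssim\frac{\tau^2\theta\eta^2}\lambda\lesssim\frac{\sigma^2\eta^2}\lambda\le\eta^2 .$$

Put $u=\hat H^{-1}v$ and $\mathcal B'=\mathcal B\cap\{T\text{ good}\}$, so that $\mathbb P[\mathcal B']\ge0.94$. The last two displays and (18) show that $\mathbb E[\mathbb 1_{\mathcal B'}u(X_i)^2]\lesssim\eta^2$ for every $i\le N$. Together with (15), this gives $\mathbb E[\mathbb 1_{\mathcal B'}W(u)]\lesssim\eta^2/\lambda\le\eta$.

Equation (17) now yields
$$\mathbb E\big[\mathbb 1_{\mathcal B'}\,|f^{(21)}(X_i)-f_t(X_i)|\big]\lesssim\eta .$$
Markov's inequality completes the proof. ∎

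### C.4 Proof of Theorem 16

If the whole matrix is read, the claims are immediate. Otherwise, $\eta$ satisfies the requirements of Section 4, because $(\lambda n)^{-1}\le4/\mu$. Fix the data and a set $\Lambda$ satisfying (4).

*Accuracy of a call.* Condition on its argument $t$. By Proposition 14, Lemma 12 and $\eta\le\sigma$, each average in step 2 is within $C_2\sigma$ of $Y_j-f_t(X_j)$ with probability at least $0.8$.

Define the medians $\phi_i(t)$ for all $i\le N$, whether or not they are computed. Hoeffding's inequality and a union bound show that, with probability at least $1-N^{-3}$,
$$\max_j|\tilde S_j-S_j(t)|\le C_2\sigma,\qquad \max_{i\le N}|\phi_i(t)-f_t(X_i)|\le C_1\eta.\tag{20}$$

Under (20), $|\tilde q-q(t)|\le C_2\sigma$. The $k_0$ indices below the window defining $\mathcal J$ have true scores strictly below $q(t)$. Those above the window have true scores strictly above $q(t)$. Hence $q(t)$ is the $(k-k_0)$th smallest true score in $\mathcal J$, and
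$$|\hat q(t)-q(t)|\le C_1\eta .$$

*Enclosure.* The probability that (4) fails, or that (20) fails in one of the three calls, is at most $N^{-6}+3N^{-3}\le n^{-2}$. Outside this event, (2) gives
$$|\pm t_1-t_\pm|=|\hat q(0)-q(t_\pm)|\le C_1\eta+2\rho/\mu .$$
By (11), $\eta\ge\mu^{-3/2}$ and $\mu\ge N^{2/5}$. For large $n$, it follows that $(\beta/\mu)(C_1\eta+2\rho/\mu)\le\eta$. Equations (2) and (3) then give
$$|\hat y_\pm-y_\pm|\le(2C_1+2)\eta=\varepsilon/4 .$$
Thus $\widetilde C$ is an $\varepsilon$-enclosure.

*Cost.* Reading the rows in $\Lambda$ and performing steps 1 and 2 costs $O(LpN^2)$ in expectation. Under (20), equation (2) shows that, whatever the value of $t$,
$$\mathcal J\subseteq\{j:|S_j(0)-q(0)|\le4C_2\sigma+4\rho/\mu\}.$$
By Lemma 20 and (11), the set on the right has expected size $O(1+n\sigma)=O(pN)$. Step 4 therefore costs $O(pN^2)$ in expectation.

Since $Q\le N^2$ always, the failure event contributes $O(1)$. Altogether,
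$$\mathbb EQ\lesssim\min(N^2,LpN^2)\lesssim\min\Big(n^2,\frac{\sqrt n\,L^{3/2}}{\lambda^{3/2}\varepsilon}\Big).\qquad∎$$
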